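# A Short Proof that Sparse Perceptrons Are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Craven showed that $s$-sparse $k$-perceptrons can be PAC-learned by perceptrons with roughly $s^2$ nonzero weights. We give a short proof that relies on no outside results. Its main step is a comparison of two powers of the number $1-1/s^2$. The hypothesis is as sparse as theirs and has integer weights, and the sample size depends on $s^2$ rather than $s^4$. The proof streamlines the known multiplicative-weights arguments and does not introduce a new method.

## 1 Introduction

A classifier is easier to interpret when it is a vote among a few simple features. Jackson and Craven (1995) proved that if the target concept is such a vote, then an accurate and only moderately larger vote can be found in polynomial time. Their proof combines four outside results: the discriminator lemma (Goldmann et al., 1992), the training-error bound for AdaBoost (Freund & Schapire, 1997), a count of real-weighted threshold functions (Bruck, 1990), and the sample bound for finite classes. Shorter proofs can be assembled from fixed-rate boosting (see Blum et al., 2020) or from oblivious rounding (Young, 1995).

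We shorten these further by combining Young's averaging over an unknown solution with a linear weight update of the form used by Lu (2026). With the step size set to exactly $1/s$, the number $1-1/s^2$ plays two roles. It bounds the average update, and it equals the product of the updates for one right and one wrong vote. Consistency with the training set then follows from these two facts alone, with no estimate needed to reconcile them. The saving is large relative to the original proof and small relative to the best later ones. Section 4 says exactly what is borrowed and what is removed.

## 2 Sparse Perceptrons

We use the notation of Jackson and Craven. The set $C_k$ consists of the conjunctions of at most $k$ of the $n$ Boolean inputs, including the empty conjunction, together with their negations. Each is regarded as a map $\{0,1\}^n\to\{-1,+1\}$. Write $N=|C_k|$. Then $2\le N\le 2(2n+1)^k$, whether or not negated inputs are allowed inside a conjunction.

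The class $\mathcal P_{k,s}$ of *$s$-sparse $k$-perceptrons* consists of the functions $f=\mathrm{sign}(g_1+\dots+g_t)$, where $t\le s$, the $g_j\in C_k$ need not be distinct, and the sum never vanishes. The class $\mathcal P^{\mathrm R}_{k,r}$ allows real weights on $C_k$, at most $r$ of them nonzero, so it contains $\mathcal P_{k,r}$.

For $f\in\mathcal P_{k,s}$, the number $f(x)\sum_j g_j(x)$ is a positive integer. Hence

$$\frac1t\sum_{j=1}^t f(x)g_j(x)\ \ge\ \frac1s\qquad\text{for every }x. \tag{1}$$

This is the only property of the target that we use.

## 3 The Learning Algorithm

We first recall the learning model and describe the algorithm. We then prove the theorem.

### 3.1 PAC Learning and Greedy Voting

In the PAC model (Valiant, 1984), the learner is given $\epsilon,\delta\in(0,1)$ and independent examples $\langle x,f(x)\rangle$, with $x$ drawn from an arbitrary unknown distribution $D$. As in Jackson and Craven's analysis, it is also given $s$. The *error* of a hypothesis $h$ is $\Pr_D[h(x)\ne f(x)]$. The learner must run in time polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$, and the probability that its hypothesis has error above $\epsilon$ must be less than $\delta$.

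The algorithm appears in Figure 1. A right vote multiplies the weight of an example by $1-1/s$, and a wrong vote multiplies it by $1+1/s$. Each stage adds the voter that leaves the least total weight. Repeated examples carry separate weights, and we take $0^0=1$.

> **GreedyVote**
>
> **Input:** a training set $S$ of $m$ examples of $f$, and the size bound $s$
>
> **Algorithm:**
>
> 1. Let $q=1-1/s^2$, let $\ell\ge0$ be the largest integer with $mq^\ell\ge1$, and let $T=2\ell+1$.
> 2. Set $w(x)\leftarrow1$ for each $x\in S$.
> 3. For $i=1,\dots,T$:
>    - choose $h_i\in C_k$ to minimize $\sum_{x\in S}w(x)\,(1-f(x)h_i(x)/s)$;
>    - set $w(x)\leftarrow w(x)\,(1-f(x)h_i(x)/s)$ for each $x\in S$.
>
> **Output:** $h=\mathrm{sign}(h_1+\dots+h_T)$

Figure 1: The GreedyVote algorithm.

Since $T$ is odd, the vote is never tied, and so $h\in\mathcal P_{k,T}$. Since $1\le mq^\ell\le me^{-\ell/s^2}$, we also have

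$$T\le 2s^2\ln m+1. \tag{2}$$

### 3.2 PAC-Learning Sparse $k$-Perceptrons

We show first that the output fits the training set, and then that it generalizes.

**Lemma 1** *If $f\in\mathcal P_{k,s}$, then the output of GreedyVote agrees with $f$ on all of $S$.*

*Proof.* The weights are nonnegative. At any stage, consider the total weight that would result from choosing the target's term $g_j$. By (1), its average over $j$ is

$$\frac1t\sum_{j=1}^t\ \sum_{x\in S}w(x)\Bigl(1-\frac{f(x)g_j(x)}{s}\Bigr)\ \le\ q\sum_{x\in S}w(x).$$

The greedy choice does at least as well as this average. The final total weight is therefore at most $mq^{2\ell+1}$. This is less than $q^\ell$, because the choice of $\ell$ gives $mq^{\ell+1}<1$ and $q^\ell>0$.

A misclassified example would have $c\le\ell$ right votes and more than $c$ wrong ones. Its weight alone would be at least

$$(1-1/s)^c\,(1+1/s)^c=q^c\ge q^\ell,$$

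which exceeds the total. $\square$

**Theorem 2** *Let $f\in\mathcal P_{k,s}$ and put $a=4s^2\ln N/\epsilon$. Run GreedyVote on*

$$m\ \ge\ a\ln a+\frac2\epsilon\ln\frac N\delta \tag{3}$$

*random examples. Its output has at most $2s^2\ln m+1$ nonzero weights, all of them integers, and it has error above $\epsilon$ with probability less than $\delta$. For constant $k$, the running time is polynomial in $n$, $s$ and $m$.*

*Proof.* The size bound is (2). There are $N^T$ lists of $T$ voters. A fixed list whose vote has error above $\epsilon$ fits all $m$ examples with probability less than $(1-\epsilon)^m\le e^{-\epsilon m}$. By Lemma 1, the algorithm therefore fails with probability less than $N^Te^{-\epsilon m}$. This is at most $\delta$, since (2), the inequality $\ln m\le\ln a+m/a$, and (3) give in turn

$$T\ln N\ \le\ \frac{\epsilon a}{2}\ln m+\ln N\ \le\ \frac\epsilon2(a\ln a+m)+\ln N\ \le\ \epsilon m+\ln\delta .$$

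Each of the $T$ stages evaluates $N$ sums of $m$ terms. After stage $i$, every $s^iw(x)$ is an integer between $0$ and $(s+1)^i$, so exact arithmetic takes polynomial time. $\square$

Now take $m$ just large enough for (3), and recall that $\ln N=O(k\log (n+1))$. Up to logarithmic factors, $\mathcal P_{k,s}$ is then PAC-learnable by $\mathcal P_{k,O(s^2)}\subseteq\mathcal P^{\mathrm R}_{k,O(s^2)}$ from $O(ks^2/\epsilon)$ examples. This contains Jackson and Craven's theorem, whose sample bound is $O(ks^4/\epsilon)$ up to such factors.

### 3.3 Rounding Considerations

Jackson and Craven state their sparsity bound as $2s^2\ln m$, without rounding the number of stages. GreedyVote meets even this literal bound when $m\ge3$, as is always the case under (3). If $s=1$, then $T=1$. If $s\ge2$, put $z=1/s^2$. Then

$$-\ln q=\sum_{j\ge1}\frac{z^j}{j}\ \ge\ \sum_{j\ge1}\frac{z^j}{2^{j-1}}=\frac1{s^2-1/2}.$$

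Thus $\ell\le(s^2-\frac12)\ln m$, and $T\le 2s^2\ln m-\ln m+1\le2s^2\ln m$.

## 4 Comparison with Earlier Proofs

Table 1 lists the original proof and the shortest other routes that we know to a consistent sparse hypothesis. The middle four were developed for other problems, and we describe them as they would be applied to this one.

Table 1: Ingredients of the consistency proof.

| route | source of voters | bound on training error |
|---|---|---|
| Jackson & Craven (1995) | discriminator lemma, weak learner | analysis of AdaBoost |
| sampling (Althöfer, 1994; Lipton & Young, 1994) | linear programming | Hoeffding's inequality |
| Young (1995) | averaging over the target | the exponential estimate behind Hoeffding's inequality |
| Blum et al. (2020) | discriminator lemma, weak learner | compare $(1+2\gamma)^T$ with $\bigl(\frac{1+2\gamma}{1-2\gamma}\bigr)^{T/2}$ |
| Lu (2026, Section 7.1) | discriminator lemma, weak learner | compare $(1-2\gamma^2)^T$ with $(1-\gamma^2)^{T/2}$, using $1-2u\le(1-u)^{3/2}$ |
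| this paper | averaging over the target | compare two powers of $q$ |

The last three earlier routes are the closest to ours.

- **Young** justifies a greedy choice by averaging over an unknown solution, as we do. The same averaging is the usual proof of the discriminator lemma, and it appears in full as the first display in the proof of Lemma 1. We remove Young's analytic estimate.
- **Lu** uses the multiplier $1-\gamma f(x)h_i(x)$, the same kind of lower bound on a misclassified example, and integer arithmetic. Lu's step $\gamma$ is half the guaranteed correlation. Using the whole correlation makes the two bases coincide and removes the auxiliary inequality. It also halves the stated number of stages, which here would be $4s^2\ln m$.
- **Blum et al.** use weights proportional to ours when $\gamma=1/(2s)$ and $s\ge2$, so GreedyVote is a form of fixed-rate boosting. Our scaling lets (1) be substituted directly into the update. This removes the passage through distributions and weak error rates, the calculation of the growth factor, and the final algebra.

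Defining the odd length $T$ through $q$ also disposes of ties and of the case $s=1$. As a result, the proof of Lemma 1 has no case distinctions and uses no logarithms, roots or probability. These are economies within a known argument. If a simpler proof is taken to mean one that avoids multiplicative weights, we have not found one.

The remaining ideas are standard. Comparing one weight with the total goes back at least to Littlestone and Warmuth (1994), and the union bound in Theorem 2 is that of Blumer et al. (1987). Freund (1995) boosted with unweighted votes, and Jackson and Craven themselves noted that earlier boosters would give integer weights. Servedio (2002) had already improved their sample bound. We claim neither strengthening as new.

## 5 Future Work

Our proof covers the noise-free theorem. Jackson and Craven also remark, without a formal statement, that suitably defined noisy targets remain learnable. It would be useful to have an equally short proof of such a result. It would also be useful to have one for an update that does not need to know $s$.
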